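\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\pen}{\mathrm{pen}_n}
\newcommand{\Kp}{K_{\mathrm{pen}}}

\begin{document}

\begin{frontmatter}
\title{Selecting the signature truncation order: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In linear regression on truncated signatures, Fermanian showed that penalized least squares finds the true truncation order, except on an event of exponentially small probability. We give a short, self-contained proof of this theorem, with the same assumptions, sample size threshold and constants. The key observation is that any selection error forces one fixed average of bounded random vectors to be far from its mean. Chaining, covering numbers and the union bound over orders are then unnecessary, and Markov's inequality is the only tail bound that we take for granted. The argument also gives a sharper estimate, valid for smaller samples.
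\end{abstract}
\end{frontmatter}

\section{Introduction}

In many regression problems the covariate is a curve $X:[0,1]\to\R^d$, for instance a set of sensor readings followed over time. One way to turn such a curve into predictors is to compute its iterated integrals up to some order $m$, which form its truncated signature, and to regress the response on them \citep{levin}. The number of predictors grows like $d^m$, so the order has to be chosen with care.

\citet{fermanian} chooses it by penalized least squares. Her main theorem bounds the probability of a wrong choice by $C_1\exp(-C_2n^{1-2\rho})$, where $n$ is the sample size and $n^{-\rho}$ the scale of the penalty. The proof goes through three lemmas and four propositions. For each order, it controls an empirical process by a chaining tail inequality and a covering number estimate. It then derives separate probability bounds for small and large orders and sums them. We know of no other proof. The estimator has since been used in spatial regression \citep{frevent}, and \citet{zeng} obtain a logistic analogue of the theorem by the same scheme.

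In this article, we replace the whole scheme by one deterministic inequality, \eqref{eq:basic} below, and one tail bound, which we prove in a few lines. The squared loss is an affine function of a random vector that does not depend on the truncation order. The empirical mean of this vector therefore controls all orders at once.

The ingredients are classical. Bounding a quadratic risk uniformly through empirical second moments is the device of \citet{greenshtein}. Its Hilbert space form is standard for kernel least squares \citep{devito,caponnetto}. \citet{bayer} recently applied that theory to the signature kernel of \citet{kiraly}; their bounds concern the prediction error of ridge regression rather than order selection. Dimension-free uniform bounds can also be derived from symmetrization, contraction and the bounded differences inequality \citep{bartlett}, none of which is needed here. Our tail bound is the Hilbert space Hoeffding inequality of \citet{pinelis}. What we contribute is the reduction of the selection theorem, constants included, to these elementary facts.

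Section~\ref{sec:framework} fixes notation for signatures, and Section~\ref{sec:model} describes the model and the estimator. The results are stated in Section~\ref{sec:bounds}, followed by some closing remarks in Section~\ref{sec:conclusion}. All proofs are gathered in Section~\ref{sec:proofs}.

\section{Mathematical framework}\label{sec:framework}

Let $d\geq2$ and let $X:[0,1]\to\R^d$ be a path of finite Euclidean length $\|X\|_{TV}$. Denote by $\mathcal I$ the set of finite words on the alphabet $\{1,\dots,d\}$. The signature of $X$ is the family $S(X)=(S^I(X))_{I\in\mathcal I}$, equal to $1$ on the empty word and otherwise given by
\[
S^{(i_1,\dots,i_k)}(X)=\idotsint\limits_{0\leq u_1<\dots<u_k\leq1}dX^{i_1}_{u_1}\cdots dX^{i_k}_{u_k}.
\]
Keeping the words of length at most $m$ gives the truncated signature $S^m(X)$, a vector with $s_d(m)=1+d+\dots+d^m$ entries. We need only one standard property of signatures \citep[Lemma~5.1]{lyons}, whose proof is recalled in Section~\ref{sec:proofs}.

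\begin{proposition}\label{prop:norm}
The signature belongs to $\ell^2(\mathcal I)$, and $\|S(X)\|\leq e^{\|X\|_{TV}}$.
\end{proposition}

We regard $\R^{s_d(m)}$ as a subspace of $\ell^2(\mathcal I)$ by padding with zeros, so that $\langle\beta,S^m(X)\rangle=\langle\beta,S(X)\rangle$ for $\beta\in\R^{s_d(m)}$. For $a\in\ell^2(\mathcal I)$, we write $a\otimes a=(a_Ia_J)_{I,J}\in\ell^2(\mathcal I^2)$. Thus $\langle a\otimes a,b\otimes b\rangle=\langle a,b\rangle^2$ and $\|a\otimes a\|=\|a\|^2$.

\section{The signature linear model}\label{sec:model}

\subsection{Presentation of the model}

The setting is that of \cite{fermanian}. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, made of a random path and a real response, such that
\begin{equation}\label{eq:model}
\esp[Y|X]=\langle\beta^\ast,S^{m^\ast}(X)\rangle,\qquad \mathrm{Var}(Y|X)\leq\sigma^2<\infty.
\end{equation}
Here $\beta^\ast\in\R^{s_d(m^\ast)}$, and $m^\ast\in\N=\{0,1,\dots\}$ is the least order for which such a representation exists. Fix $\alpha>0$ and let $B_{m,\alpha}=\{\beta\in\R^{s_d(m)}:\|\beta\|\leq\alpha\}$. Two assumptions are in force throughout:
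\begin{itemize}
\item[$(H_\alpha)$] $\beta^\ast\in B_{m^\ast,\alpha}$;
\item[$(H_K)$] $|Y|\leq K_Y$ and $\|X\|_{TV}\leq K_X$ almost surely, for some constants $K_Y,K_X>0$.
\end{itemize}
We set $K=2(K_Y+\alpha e^{K_X})e^{K_X}$.

\subsection{Estimating the truncation order}

The risk and the empirical risk of $\beta\in\ell^2(\mathcal I)$ are
\[
\risk(\beta)=\esp\big(Y-\langle\beta,S(X)\rangle\big)^2,\qquad
\widehat\risk_n(\beta)=\frac1n\sum_{i=1}^n\big(Y_i-\langle\beta,S(X_i)\rangle\big)^2.
\]
Let $L(m)$ and $\widehat L_n(m)$ be their respective minima over the compact set $B_{m,\alpha}$. These sets increase with $m$, so $L$ is nonincreasing. By \eqref{eq:model},
\begin{equation}\label{eq:excess}
\risk(\beta)-\risk(\beta^\ast)=\esp\langle\beta-\beta^\ast,S(X)\rangle^2\geq0,
\end{equation}
and hence $L(m^\ast)=\risk(\beta^\ast)\leq\sigma^2$. With the convention $L(-1)=+\infty$, define the gap
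\begin{equation}\label{eq:gap}
\Delta=L(m^\ast-1)-L(m^\ast)\geq L(m^\ast-1)-\sigma^2.
\end{equation}
It is positive, by \eqref{eq:excess} and the minimality of $m^\ast$.

A penalty is a strictly increasing, unbounded function $\pen:\N\to[0,\infty)$. The associated estimator of $m^\ast$ is
\[
\widehat m=\min\Big(\underset{m\in\N}{\mathrm{argmin}}\big(\widehat L_n(m)+\pen(m)\big)\Big),
\]
which exists because $\widehat L_n\geq0$. Finally, $\widehat\beta$ denotes a (measurable) minimizer of $\widehat\risk_n$ over $B_{\widehat m,\alpha}$.

\section{Performance bounds}\label{sec:bounds}

Our goal is the following statement, which is Theorem~1 of \cite{fermanian}.

\begin{theorem}[Fermanian]\label{th:main}
Assume $(H_\alpha)$ and $(H_K)$. Given $\Kp>0$ and $0<\rho<\frac12$, put $\tilde\rho=\min(\rho,\frac12-\rho)$ and
\begin{equation}\label{eq:pen}
\pen(m)=\Kp n^{-\rho}\sqrt{s_d(m)}.
\end{equation}
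Denote by $n_0$ the least positive integer such that
\begin{equation}\label{eq:n0}
n_0^{\tilde\rho}\geq(432K\alpha\sqrt\pi+\Kp)\bigg(\frac{2\sqrt{s_d(m^\ast+1)}}{L(m^\ast-1)-\sigma^2}+\frac{\sqrt{2s_d(m^\ast+1)}}{\Kp\sqrt{d^{m^\ast+1}}}\bigg).
\end{equation}
Then, for all $n\geq n_0$,
\[
\prob(\widehat m\neq m^\ast)\leq C_1\exp\big(-C_2n^{1-2\rho}\big),
\]
where
\begin{gather*}
C_1=74\sum_{m>0}e^{-C_3s_d(m)}+148m^\ast,\qquad
C_3=\frac{\Kp^2d^{m^\ast+1}}{128s_d(m^\ast+1)(72K^2\alpha^2+K_Y^2)},\\
C_2=\frac1{16(1152K^2\alpha^2+K_Y^2)}\min\bigg(\frac{\Kp^2d^{m^\ast+1}}{8s_d(m^\ast+1)},\,L(m^\ast-1)-\sigma^2\bigg).
\end{gather*}
\end{theorem}

The quantity $L(m^\ast-1)-\sigma^2$ is treated as positive in \cite{fermanian}. This can fail, since $\sigma^2$ is only an upper bound on the variance. In that case $m^\ast\geq1$, $C_1\geq148$ and $C_2\leq0$, so the inequality holds trivially for every $n$.

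We deduce the theorem from a bound that applies to any penalty.

\begin{proposition}\label{prop:main}
Assume $(H_\alpha)$ and $(H_K)$, and let $\delta_n=\pen(m^\ast+1)-\pen(m^\ast)$. If $\pen(m^\ast+1)\leq\Delta$, then
\[
\prob(\widehat m\neq m^\ast)\leq2\exp\Big(-\frac{n\delta_n^2}{64K^2\alpha^2}\Big).
\]
\end{proposition}

For the penalty \eqref{eq:pen}, the hypothesis reads
\begin{equation}\label{eq:threshold}
n^\rho\geq\Kp\sqrt{s_d(m^\ast+1)}\big/\Delta,
\end{equation}
and, as we check in Section~\ref{sec:proofs}, the conclusion implies
\begin{equation}\label{eq:sharp}
\prob(\widehat m\neq m^\ast)\leq2\exp\Big(-\frac{\Kp^2d^{m^\ast+1}}{512K^2\alpha^2}\,n^{1-2\rho}\Big).
\end{equation}
This improves on Theorem~\ref{th:main} in two ways.
\begin{itemize}
\item The constant in the exponent is at least $18s_d(m^\ast+1)$ times $C_2$, and the prefactor is absolute.
\item The required sample size involves the true gap $\Delta$, and the power $1/\rho$ replaces $1/\tilde\rho$. For the value $\rho=0.4$ used in the experiments of \cite{fermanian}, the power drops from $10$ to $2.5$.
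\end{itemize}

The same argument bounds the prediction error.

\begin{corollary}\label{cor:prediction}
Assume $(H_\alpha)$ and $(H_K)$, and take the penalty \eqref{eq:pen}. If $n$ satisfies \eqref{eq:threshold} and $X$ is independent of the sample, then
\[
\esp\big(\langle\widehat\beta,S^{\widehat m}(X)\rangle-\langle\beta^\ast,S^{m^\ast}(X)\rangle\big)^2\leq\frac{10K\alpha}{\sqrt n}.
\]
\end{corollary}

Corollary~1 of \cite{fermanian} has $36\sqrt\pi(m^\ast+1)\sqrt{s_d(m^\ast)}$ in place of $10$, and an additional exponential remainder.

\section{Conclusion and perspectives}\label{sec:conclusion}

The truncation order can be recovered for a simple reason: all candidate coefficients lie in one ball of a Hilbert space, in which the signature is bounded. The dimensions $s_d(m)$ matter only through the choice of penalty. Proposition~\ref{prop:main} therefore holds for any bounded feature map into a separable Hilbert space and any nested finite-dimensional subspaces, with $e^{K_X}$ replaced by the bound on the features. Like the original theorem, it treats $\alpha$ as fixed, and it does not cover a radius chosen from the data.

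\section{Proofs}\label{sec:proofs}

\begin{flushleft}\textbf{Proof of Proposition \ref{prop:norm}}\end{flushleft}

Write $dX=v\,d\mu$, where $\mu$ is the length measure of $X$ and $\|v\|=1$. The coefficients of order $k$ form the integral of the unit vector $v(u_1)\otimes\dots\otimes v(u_k)$ over $\{u_1<\dots<u_k\}$ with respect to $\mu^{\otimes k}$. Permuting coordinates gives $k!$ disjoint copies of this set, all of the same measure, so the integral has norm at most $\|X\|_{TV}^k/k!$. Summing over $k$ gives the result. \qed

\begin{flushleft}\textbf{Proof of Theorem \ref{th:main}}\end{flushleft}

We start with the tail bound. Both the statement and the use of the hyperbolic cosine of the norm are taken from \citet[Theorem~3.5]{pinelis}; see also \citet[Theorem~3.1]{luo}. In place of their differential inequality, we use the chord argument of \citet{hoeffding}.

\begin{lemma}\label{lem:tail}
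Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a separable Hilbert space, with $\|\xi_i\|\leq c$ almost surely. For all $t>0$,
\[
\prob\Big(\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|\geq t\Big)\leq2\exp\Big(-\frac{nt^2}{2c^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $x$ be a fixed vector of norm $r$, and $\zeta$ a centered random vector with $\|\zeta\|\leq b$. Then $\|x+\zeta\|^2\leq U$, where $U=r^2+2\langle x,\zeta\rangle+b^2$. The variable $U$ lies in $[(r-b)^2,(r+b)^2]$, and its mean is the midpoint of this interval. The function $u\mapsto\cosh\sqrt u=\sum_ku^k/(2k)!$ is increasing and convex on $[0,\infty)$. Bounding it by its chord gives
\[
\esp\cosh\|x+\zeta\|\leq\esp\cosh\sqrt U\leq\frac{\cosh(r-b)+\cosh(r+b)}2=\cosh\|x\|\,\cosh b.
\]
For $\lambda>0$, apply this to each $\zeta=\lambda\xi_i$, conditionally on $x=\lambda(\xi_1+\dots+\xi_{i-1})$. We obtain
\[
\esp\cosh\big(\lambda\|\xi_1+\dots+\xi_n\|\big)\leq(\cosh\lambda c)^n\leq e^{n\lambda^2c^2/2}.
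\]
Since $\cosh(\lambda nt)\geq e^{\lambda nt}/2$, Markov's inequality bounds the probability by $2e^{n\lambda^2c^2/2-\lambda nt}$. Take $\lambda=t/c^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
In the Hilbert space $\ell^2(\mathcal I^2)\oplus\ell^2(\mathcal I)$, define
\[
V=\big(\alpha^2S(X)\otimes S(X),\,-2\alpha YS(X)\big),\qquad
\Phi(\beta)=\big(\alpha^{-2}\beta\otimes\beta,\,\alpha^{-1}\beta\big).
\]
We have $\|\Phi(\beta)\|\leq\sqrt2$ when $\|\beta\|\leq\alpha$. By Proposition~\ref{prop:norm}, $\|V\|\leq\alpha^2e^{2K_X}+2\alpha K_Ye^{K_X}\leq K\alpha$ almost surely. Expanding the square,
\[
\big(Y-\langle\beta,S(X)\rangle\big)^2=Y^2+\langle V,\Phi(\beta)\rangle.
\]
Let $V_i$ be the copy of $V$ built from $(X_i,Y_i)$, and set $W=\frac1n\sum_{i=1}^n(V_i-\esp V)$. Then $\widehat\risk_n(\beta)-\risk(\beta)$ equals $\langle W,\Phi(\beta)\rangle$ plus a term that does not depend on $\beta$. By $(H_\alpha)$ and the definition of $\widehat m$, we have $\widehat\risk_n(\widehat\beta)+\pen(\widehat m)\leq\widehat\risk_n(\beta^\ast)+\pen(m^\ast)$. Therefore
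\begin{equation}\label{eq:basic}
\risk(\widehat\beta)-\risk(\beta^\ast)+\pen(\widehat m)-\pen(m^\ast)
\leq\big\langle W,\Phi(\beta^\ast)-\Phi(\widehat\beta)\big\rangle\leq2\sqrt2\,\|W\|.
\end{equation}
The terms $\risk(\widehat\beta)-\risk(\beta^\ast)$ and $\pen(\widehat m)$ are both nonnegative. If $\widehat m<m^\ast$, the first is at least $\Delta\geq\pen(m^\ast+1)$. If $\widehat m>m^\ast$, the second is at least $\pen(m^\ast+1)$. Hence $\widehat m\neq m^\ast$ implies $2\sqrt2\,\|W\|\geq\delta_n$. Lemma~\ref{lem:tail}, with $c=2K\alpha$ and $t=\delta_n/(2\sqrt2)$, concludes the proof.
\end{proof}

It remains to compare constants.

\begin{proof}[Proof of Theorem \ref{th:main}]
As noted after the statement, we may assume $L(m^\ast-1)>\sigma^2$. Write $s=s_d(m^\ast+1)$ and $D=d^{m^\ast+1}$. Then $s_d(m^\ast)=s-D$, and $s\leq2D$ because $d\geq2$. For $n\geq n_0$, \eqref{eq:gap} and \eqref{eq:n0} give $n^\rho\geq n_0^{\tilde\rho}\geq\Kp\sqrt s/\Delta$. This is \eqref{eq:threshold}, so Proposition~\ref{prop:main} applies. Moreover,
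\[
\delta_n=\frac{\Kp n^{-\rho}D}{\sqrt s+\sqrt{s-D}}\geq\frac{\Kp n^{-\rho}D}{2\sqrt{2D}}=\Kp n^{-\rho}\sqrt{\frac D8},
\]
which proves \eqref{eq:sharp}. Since $128\times72=18\times512$, the definition of $C_3$ gives
\[
\frac{\Kp^2D}{512K^2\alpha^2}\,n^{1-2\rho}\geq18C_3\,s\,n^{1-2\rho}\geq C_3s+C_3n^{1-2\rho},
\]
where we used $s\geq1$ and $n^{1-2\rho}\geq1$. Thus $\prob(\widehat m\neq m^\ast)\leq2e^{-C_3s}\exp(-C_3n^{1-2\rho})$. Keeping only the term $m=m^\ast+1$ in $C_1$ shows that $2e^{-C_3s}\leq C_1$. Keeping only the first entry of the minimum in $C_2$ shows that $C_2\leq C_3$. The theorem follows.
\end{proof}

\begin{flushleft}\textbf{Proof of Corollary \ref{cor:prediction}}\end{flushleft}

Let $\mathcal E=\risk(\widehat\beta)-\risk(\beta^\ast)$. By \eqref{eq:excess}, the quantity to bound is $\esp\,\mathcal E$. We claim that $\pen(m^\ast)-\pen(\widehat m)\leq\mathcal E/\sqrt2$. This is clear if $\widehat m\geq m^\ast$. Otherwise $\mathcal E\geq\Delta\geq\pen(m^\ast+1)\geq\sqrt2\,\pen(m^\ast)$, because $s_d(m^\ast+1)\geq2s_d(m^\ast)$. Inequality \eqref{eq:basic} now yields
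\[
\mathcal E\leq\frac{2\sqrt2}{1-1/\sqrt2}\,\|W\|\leq10\,\|W\|.
\]
By independence, $\esp\|W\|^2=\esp\|V-\esp V\|^2/n\leq\esp\|V\|^2/n\leq K^2\alpha^2/n$. The Cauchy--Schwarz inequality finishes the proof. \qed

\end{document}
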